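# Refueling in Sparse Undirected Networks: Barriers to Exact Policies and a Near-Linear-Time Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal refueling policies are shortest paths in an auxiliary graph, which can be dense even when the network is sparse. We show that the optimal costs in an undirected network of degree three with $N^{1+o(1)}$ vertices can encode the min-plus product of any two $N\times N$ matrices given by branching programs of size $N^{o(1)}$ with polynomially bounded weights. This has three consequences for networks of degree three with $n$ vertices and $m$ edges. Unconditionally, monotone circuits for the all-pairs problem need $n^{3-\varepsilon}$ gates in the worst case. An $\tilde O(mn)$-time all-pairs algorithm of any kind would give a $\nu^{2k+4+o(1)}$-time algorithm for minimum-weight $3k$-clique on $\nu$ vertices. A truly subquadratic single-pair algorithm would beat exhaustive search exponentially for satisfiability of branching programs of subexponential size. In contrast, for every undirected network with integer data we compute $(1+\varepsilon)$-optimal policies from one source to all destinations in near-linear time, respecting the tank capacity exactly.

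## 1 Introduction

In the refueling problem, also called the gas station problem, a vehicle with a bounded tank travels through a network of $n$ vertices and $m$ edges in which fuel prices vary from place to place. It must choose a route and its purchases so as to pay as little as possible. Khuller et al. [8] solve the problem in $O(n^3)$ time for one pair of vertices, and Papadopoulos and Christofides [14] need $O(kn^2+n^2\log n)$ time, given the distances, when at most $k$ stops are allowed. Lin [10] solves the all-pairs problem in $O(n^3)$ time by a reduction to shortest paths among $2n$ states with an empty or a full tank. Dorfman et al. [4] extend such a reduction to electric cars and implement it with min-plus products, so the subcubic algorithm of Alman and Vassilevska Williams [2] applies to polynomially bounded integer data. None of these bounds improves on sparse networks, where ordinary distances take $\tilde O(n)$ time from one source and $\tilde O(n^2)$ time for all pairs. Dorfman et al. ask whether the all-pairs problem can be solved in $O(mn)$ time.

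We study whether refueling is as easy as finding shortest paths in the network itself. Our starting point is the one transition in Lin's reduction that requires a search: the choice of a *medium vertex* at which to buy fuel between a full tank and an empty one. We prove that in a network of degree three this choice can perform a dense min-plus product of succinctly described matrices (Theorem 1). The network is undirected, every vertex sells fuel, the prices are almost equal, and two stops suffice. We deduce the following for undirected networks of degree three.

(i) The single-pair problem needs $n^{2-o(1)}$ time, unless satisfiability of branching programs with $v$ variables and size $2^{o(v)}$ is decidable in $O(2^{(1-\delta)v})$ time for some $\delta>0$. The exponent 2 is attained.

(ii) A positive answer to the question of Dorfman et al. would solve minimum-weight $3k$-clique, with polynomially bounded weights on $\nu$ vertices, in $\nu^{2k+4+o(1)}$ time. Up to the additive 4 in the exponent, this is what the standard reduction [13] would give if dense min-plus products took quadratic time.

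(iii) With no hypothesis, the exponent 3 of Lin's algorithm is optimal among circuits whose gates are arbitrary monotone functions of two real numbers.

Statements (i) and (ii) are reductions, and (iii) concerns a restricted model. We do not claim an unconditional bound for general algorithms. On the positive side, we show that these barriers disappear when a small error in cost is allowed.

(iv) In every undirected network with integer data, $(1+\varepsilon)$-optimal policies from one source to all destinations can be found deterministically in $(m+n)\cdot(\varepsilon^{-1}\log(nU\bar P))^{O(1)}$ time. Here $U$ is the tank capacity and $\bar P$ bounds the finite prices. We know of no earlier subquadratic approximation scheme for sparse networks.

Our construction builds on that of Kosowski et al. [9], who use quadratic edge weights in a layered grid to force straight shortest paths in a lower bound for hub labelings. We make such a path execute a branching program, reshape the quadratic term into a matrix of rank one, and cancel that matrix with the fuel prices. Branching programs as a source of hardness are due to Abboud et al. [1]. Lincoln et al. [11] use weighted cliques to give $mn$ barriers for path problems in sparse graphs, whereas the barrier in (ii) lies above $mn$. The proof of (iii) uses the approximation method of Razborov [16] and Alon and Boppana [3], which Pudlák [15] extended to real gates. The algorithm in (iv) uses cost rounding as in Hassin [7] and the reversal symmetry of Dorfman et al. [5].

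## 2 The Refueling Problems and the Models of Computation

We use the model of [10] with the lower fuel limit shifted to zero. Algorithms run on a word RAM. We write $[N]=\{0,\dots,N-1\}$, and logarithms are binary unless another base is shown.

**Definition 1. (Networks and policies).** A network is a graph with an integer capacity $U\ge1$, an integer consumption $X(e)\in[0,U]$ on each edge, and a price $P(v)\in\{0,1,2,\dots\}\cup\{\infty\}$ at each vertex. A vertex of finite price is a *station*. In an undirected network each edge can be used in both directions with the same consumption. A *policy* consists of an initial fuel level, a walk, and a nonnegative integer purchase at each visit to a station, such that the level always stays in $[0,U]$. A visit with a positive purchase is a *stop*. The *cost* is the total amount paid.

**Definition 2. (The refueling problems).** Let $\mathrm{OPT}(s,t)$ be the least cost of a policy from $s$ to $t$ that starts with an empty tank. The single-pair, single-source and all-pairs problems ask for the corresponding values of $\mathrm{OPT}$.

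**Remark:** We use two known facts [4, 8, 10]. Let $\hat X$ denote distance with respect to $X$, with distances above $U$ replaced by $\infty$.

(F1) Some optimal policy follows a shortest path from each stop to the next stop or to the destination, and each of these legs starts with a full tank or ends with an empty one.

(F2) $\mathrm{OPT}(s,t)$ is the distance from $(s,0)$ to $(t,0)$ in a graph on the states $(v,0)$ and $(v,U)$. The transitions $(u,0)\to(u,U)$, $(u,0)\to(v,0)$ and $(u,U)\to(v,U)$ cost $UP(u)$, $P(u)\hat X(u,v)$ and $P(v)\hat X(u,v)$. The transition $(u,U)\to(v,0)$ costs
$$\min_x\;P(x)\cdot\max\{0,\ \hat X(u,x)+\hat X(x,v)-U\},$$
and a minimizing $x$ is a medium vertex. Here buying nothing is free and buying an infinite amount is impossible. In particular, some optimal policy has fewer than $2n$ stops.

**Definition 3. (Branching programs for matrices).** Let $N$ be a power of two. A branching program for an $N\times N$ matrix $W$ is an acyclic graph with a start node and one sink. Each node other than the sink reads one bit of the row index $a$ or of the column index $b$, and has one outgoing arc for each value of that bit. Arcs have nonnegative integer weights, and $W(a,b)$ is the weight of the path followed on input $(a,b)$. The *size* is the number of nodes, and the *depth* is the largest number of arcs on a path. The min-plus product is
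$$(W\star W')(a,c)=\min_b\,\big(W(a,b)+W'(b,c)\big).$$

**Definition 4. (Monotone circuits).** A monotone circuit computes a sequence of values in $\mathbb R\cup\{\pm\infty\}$, starting from inputs and constants. Each gate applies to two earlier values an arbitrary function that is nondecreasing in both arguments. In a circuit for the all-pairs problem, the graph, the prices and the capacity are fixed, and the inputs are the consumptions.

**Remark:** Minima, maxima, sums, multiplication by a price and the replacement of a value above $U$ by $\infty$ are all monotone. Thus (F2) and two runs of the Floyd–Warshall algorithm give a monotone circuit with $O(n^3)$ gates. The model does not cover algorithms that subtract computed values or that choose their operations adaptively.

## 3 Combinatorial Properties of Medium Vertices in Sparse Networks

We first build a sparse graph whose distances equal a given matrix plus a large term of rank one. We then choose prices that remove this term.

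Throughout the section, branching programs have size at most $S$, depth at most $T\ge2$, and arc weights at most $w\ge1$. We assume $T=N^{o(1)}$ and $S,w\le N^{O(1)}$. In a *layered graph* every edge joins consecutive layers, and a *forward path* moves to the next layer in each step. Edge weights may be negative until we convert them to consumptions.

**Definition 5. (Digits and parameters).** Let $q=2^{\lceil\sqrt{\log N\log T}\rceil}$ and $D=\lceil\log N/\log q\rceil$. Write $a_1,\dots,a_D$ for the base-$q$ digits of $a\in[N]$. Put
$$K=Tw,\qquad C=2KT,\qquad R=8Tq^2,\qquad Y=R^{D+1},\qquad y(a)=\sum_{i=1}^D R^ia_i .$$

All matrix entries lie in $[0,K]$, and $0\le y(a)\le Y$. We have $q=N^{o(1)}$, $N\le q^D\le qN$ and $T^D\le Tq$. Hence $N\le Y\le N^{2+o(1)}$.

**Definition 6. (The simulation graph).** Let a program for $W$ and two integer functions $g,g'$ on $[N]$ be given. The simulation graph has a layer of $N$ inputs, then $TD+1$ inner layers, then a layer of $N$ outputs. Each inner layer consists of all pairs $(z,u)$, where $z\in\{0,\dots,T(q-1)\}^D$ and $u$ is a program node.

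The $TD$ steps between inner layers form $T$ rounds. Each round has one step for each coordinate $i$. The order is $D,\dots,1$ in round 1 and $1,\dots,D$ in all other rounds. In the step for coordinate $i$ in round $r$, the vertex $(z,u)$ has one forward edge for each *claim* $(\alpha,\beta)\in[q]^2$ satisfying
$$z_i=T\alpha+(r-1)(\beta-\alpha).\tag{1}$$
This edge adds $\beta-\alpha$ to $z_i$ and keeps the other coordinates. If $u$ reads a bit of digit $i$ of either index, the edge also advances $u$ along the arc that is correct when $(a_i,b_i)=(\alpha,\beta)$. Otherwise it keeps $u$. Its weight is
$$KR^{2i}(\beta-\alpha)^2\;-\;2KR^i\gamma\sum_{j<i}R^jz_j\;+\;\omega .\tag{2}$$
Here $\gamma=\beta$ in round 1, $\gamma=\alpha$ in round $T$, and $\gamma=0$ otherwise. The term $\omega$ is the weight of the program arc used, or zero if none is used.

Input $a$ is joined to $((Ta_1,\dots,Ta_D),\text{start})$ with weight $g(a)-KT\sum_iR^{2i}a_i^2$. The vertex $((Tb_1,\dots,Tb_D),\text{sink})$ of the last inner layer is joined to output $b$ with weight $g'(b)-KT\sum_iR^{2i}b_i^2$.

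**Lemma 1. (Lightest paths execute the program).** The least weight of a forward path from input $a$ to output $b$ is
$$g(a)+g'(b)-C\,y(a)y(b)+W(a,b).$$

**Proof.** Call coordinate $i$ *honest* on such a path if all its $T$ claims equal $(a_i,b_i)$. The claims $(a_i,b_i)$ satisfy (1) in every round and move $z_i$ from $Ta_i$ to $Tb_i$. When all coordinates are honest, the program follows its computation on $(a,b)$. It advances at least once per round until it reaches the sink, because every digit has a turn in every round. So the path with all coordinates honest exists, and its terms $\omega$ sum to $W(a,b)$.

On every forward path from $a$ to $b$, the order of the steps ensures that $z_j=Ta_j$ for all $j<i$ when coordinate $i$ moves in round 1. Likewise $z_j=Tb_j$ for all $j<i$ when it moves in round $T$. Therefore, whatever the other coordinates do, the first two terms of (2) for an honest coordinate $i$ sum to
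$$KTR^{2i}(b_i-a_i)^2-2KT\sum_{j<i}R^{i+j}(a_jb_i+a_ib_j).\tag{3}$$
Summing (3) over $i$ and adding the two end edges gives $g(a)+g'(b)-2KT\,y(a)y(b)$. The honest path thus has the stated weight.

Now let coordinate $i$ be dishonest on some path, and let $\Delta_1,\dots,\Delta_T$ be its increments. They sum to $T(b_i-a_i)$. If they all equalled $b_i-a_i$, then (1) would force every claim to be $(a_i,b_i)$. So at least two of them differ from $b_i-a_i$, and
$$\sum_r\Delta_r^2=T(b_i-a_i)^2+\sum_r\big(\Delta_r-(b_i-a_i)\big)^2\ge T(b_i-a_i)^2+2 .$$
The first terms of (2) for coordinate $i$ therefore exceed their honest total by at least $2KR^{2i}$. On any path, its second terms have a total in $[-KR^{2i},0]$. Indeed, at most two are nonzero, and each has absolute value at most
$$2KR^i\cdot q\cdot Tq\cdot2R^{i-1}=KR^{2i}/2 .$$
Hence each dishonest coordinate contributes at least $K$ more than (3). The terms $\omega$ are nonnegative and $W(a,b)\le K$, so no path is lighter than the honest one. ∎

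**Remark:** Given $z_i$ and $\beta$, equation (1) determines $\alpha$. So each vertex has at most $q$ forward edges, and the graph has size $O(TD(Tq)^DSq)=SN^{1+o(1)}$.

We reduce the degrees as in [9]. Replace each inner vertex by two binary trees with adjacent roots, one with a leaf for each backward edge and one with a leaf for each forward edge. Put all these leaves at one common depth $O(\log N)$, and give the new edges weight zero. The graph remains layered and has size $SN^{1+o(1)}$. Its degree is at most three, inputs and outputs have degree one, and Lemma 1 still holds. We use this version from now on.

**Definition 7. (The product network).** Let programs for $W$ and $W'$ be given, and put $\Lambda=5CY^3$. Concatenate three layered graphs:

- a complete binary tree with root $o$ and leaves $s_a$, $a\in[N]$, in which the edge into $s_a$ has weight $-C\Lambda y(a)$ and all other edges have weight zero;
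- the simulation graph of $W$ with inputs $s_a$, outputs $v_b$, $g(a)=C\Lambda y(a)$ and $g'=0$;
- the simulation graph of $W'$ with inputs $v_b$, outputs $t_c$, $g=0$ and $g'(c)=C\Lambda y(c)$.

Let $H$ be the number of edges on a forward path from $s_a$ to $t_c$, and let $\ell=H+\log N$. Let $\mu\ge1$ be the largest absolute edge weight that can arise from any choice of arc weights in $[0,w]$. Put $M=2\ell\mu$ and $U=HM$. All edges are undirected, and the consumption of an edge is $M$ plus its weight. The price is $\Lambda$ on the tree including its leaves, $\Lambda+y(b)$ at $v_b$, and $\Lambda+Y$ everywhere else.

By Lemma 1, the least weight of a forward path from $s_a$ through $v_b$ to $t_c$ is
$$E(a,b,c)=C\big(y(a)+y(c)\big)\big(\Lambda-y(b)\big)+W(a,b)+W'(b,c)\ \ge0 .$$
Such a path consumes $U+E(a,b,c)$ units of fuel.

**Lemma 2. (Optimal policies in the product network).** For all $a$ and $c$,
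$$\mathrm{OPT}(s_a,t_c)=\Lambda U+\min_b\big(\Lambda+y(b)\big)E(a,b,c),\tag{4}$$
$$\mathrm{OPT}(o,t_c)=\min_a\Big(\Lambda M\log N-C\Lambda^2y(a)+\mathrm{OPT}(s_a,t_c)\Big).\tag{5}$$
The cost (4) is attained with at most two stops.

**Proof.** Fill the tank at $s_a$, follow a lightest forward path through $v_b$, and buy $E(a,b,c)$ at $v_b$. Each of the two legs consumes at most $(H-1)(M+\mu)\le U$. After the purchase, the tank holds exactly the consumption of the second leg. So this policy is feasible, which gives the upper bound in (4). For the upper bound in (5), first descend the tree, buying the fuel for one edge at a time. The descent to $s_a$ consumes $x_a=M\log N-C\Lambda y(a)$.

Conversely, consider a policy on a forward path from $s_a$ to $t_c$. It passes exactly one vertex $v_b$ and buys at least $U+E(a,b,c)$ units. At most $U$ of them are bought at $s_a$, and all others cost at least $\Lambda+y(b)$ each. This gives the lower bound in (4) for forward paths. On a forward path from $o$, at most $x_a+U$ units are bought up to and including $s_a$, and the same argument gives the lower bound in (5).

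Finally, suppose that the endpoints are $k\le\ell$ layers apart and the walk is not forward. It has at least $k+2$ edges, so it costs at least
$$\Lambda(k+2)(M-\mu)\ge\Lambda kM+2\Lambda k\mu ,$$
using $2M=4\ell\mu\ge(3k+2)\mu$. The policies of the first paragraph cost no more than this, because $E(a,b,c)\le k\mu$ and $Y\le\Lambda$. ∎

**Theorem 1. (Reduction of succinct min-plus products to sparse refueling).** Let $W$ and $W'$ be $N\times N$ matrices given by branching programs of size at most $S\le N^{O(1)}$, depth $N^{o(1)}$, and arc weights at most $w\le N^{O(1)}$. In $SN^{1+o(1)}$ time one can construct an undirected network of maximum degree three with $SN^{1+o(1)}$ vertices and the following properties.

(i) All numbers are positive integers bounded by $N^{O(1)}$, and any two prices are within a factor $1+1/N$.

(ii) $(W\star W')(a,c)$ is the integer nearest to $\mathrm{OPT}(s_a,t_c)/\Lambda-U-C\Lambda\big(y(a)+y(c)\big)$. This remains true if at most $k$ stops are allowed, for any $k\ge2$.

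(iii) $\min_a(W\star W')(a,c)$ is the integer nearest to $\mathrm{OPT}(o,t_c)/\Lambda-\ell M-C\Lambda y(c)$.

(iv) For fixed $w$, the graph, the prices and the capacity do not depend on the arc weights. Each consumption is a constant, or a constant plus one arc weight.

The same holds if all edges are directed forward.

**Proof.** Take the product network. Its size and properties (i) and (iv) follow from Definitions 5–7. We have
$$\big(\Lambda+y(b)\big)E(a,b,c)=C\Lambda^2\big(y(a)+y(c)\big)+\Lambda\big(W(a,b)+W'(b,c)\big)+\xi ,$$
where
$$\xi=y(b)\big(W(a,b)+W'(b,c)\big)-C\,y(b)^2\big(y(a)+y(c)\big).$$
The term of order $\Lambda^2$ does not depend on the medium vertex $v_b$. Moreover $|\xi|\le\max\{2KY,\,2CY^3\}=2\Lambda/5$. Substituting into (4) and (5) proves (ii) and (iii). The optimal policies of Lemma 2 use forward paths, so directing the edges changes nothing. ∎

## 4 Bounding the Complexity of the Exact Refueling Problems

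In this section a *sparse network* is an undirected network of maximum degree three whose numbers are polynomially bounded positive integers.

**Corollary 1. (Reduction of satisfiability to the single-pair problem).** Suppose that the single-pair problem on sparse networks can be solved in $O(n^{2-\delta})$ time, where $0<\delta\le1$. Then satisfiability of Boolean branching programs with $v$ variables and size $2^{o(v)}$ can be decided in $2^{(1-\delta/2+o(1))v}$ time. This includes CNF formulas with $2^{o(v)}$ clauses of unbounded width.

**Proof.** Put $N=2^{\lceil v/2\rceil}$ and split an assignment into halves $a$ and $b$. Give weight 1 to the arcs entering the rejecting sink and weight 0 to all other arcs, and merge the sinks. The resulting matrix $W$ has a zero entry exactly when the program is satisfiable. Apply Theorem 1(iii) with $W'=0$. The network has $N^{1+o(1)}$ vertices, and $\mathrm{OPT}(o,t_0)$ determines $\min_{a,b}W(a,b)$. ∎

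**Remark:** Subexponential algorithms for formulas of bounded width were announced in 2026. To our knowledge they do not give the conclusion of Corollary 1, even for CNF formulas of unbounded width; see [12].

The exponent 2 is attained on the state space of [8]. At each vertex $v$ keep the levels $0$, $U$, $U-\hat X(u,v)$ and $\hat X(v,u)$, for all $u$ for which they are finite. Join consecutive levels by purchase arcs. Add the free arcs $(u,U)\to(v,U-\hat X(u,v))$ and $(v,\hat X(v,u))\to(u,0)$. This graph has $O(n^2)$ arcs, and by (F1) it contains an optimal policy. So the single-source problem takes $O(mn+n^2\log n)$ time.

**Corollary 2. (Reduction of weighted cliques to the all-pairs problem).** Suppose that the all-pairs problem on sparse networks can be solved in $n^{\rho+o(1)}$ time, where $\rho\ge2$. Then for every fixed $k$, the minimum weight of a $3k$-clique in a $\nu$-vertex graph with polynomially bounded integer edge weights can be found in $\nu^{\rho(k+2)+o(1)}$ time.

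**Proof.** We may assume that $\nu$ is a power of two and that the weights $\lambda(u,v)$ are nonnegative. Give non-edges and pairs $(u,u)$ a weight larger than that of any $3k$-clique. As in [13], let $N=\nu^k$, view an index $a$ as a tuple $(a[1],\dots,a[k])$ of vertices, and put
$$W(a,b)=\sum_{i<j}\lambda(a[i],a[j])+\sum_{i,j}\lambda(a[i],b[j]).$$
The answer is
$$\min_{a,c}\big((W\star W)(a,c)+W(c,a)\big).\tag{6}$$
Each summand of $W$ is computed by a complete decision tree that reads two vertices and carries the weights $\lambda$ on its last arcs. Concatenating these trees gives a program of size $O(\nu^2)$ and depth $O(\log\nu)$. Theorem 1(ii) yields $W\star W$ from a network with $\nu^{k+2+o(1)}$ vertices. Evaluating (6) takes $O(\nu^{2k})$ further operations. ∎

**Remark:** A dense min-plus algorithm with exponent $\rho^*$ evaluates (6) in $\nu^{\rho^*k+o(1)}$ time, and by [4] it also solves the all-pairs refueling problem with exponent $\rho^*$. Any smaller exponent for sparse networks would therefore beat the triangle method for weighted cliques for all large $k$. This conclusion does not depend on the value of $\rho^*$, which is now known to be below 3 [2].

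For monotone circuits the reduction gives an unconditional bound. The next lemma is the bound of Alon and Boppana [3] for cliques of fixed size, adapted to real gates in the spirit of [15]. We include a proof of the form we need.

**Lemma 3. (Monotone circuits for cliques).** Fix $\kappa\ge3$. Consider a monotone circuit whose inputs are the edge indicators $x_{uv}$ of a graph on $\nu$ vertices. Suppose that its output is at least 1 on graphs with a $\kappa$-clique and at most 0 on all other graphs. Then it has at least $\nu^\kappa/(\log\nu)^{O(1)}$ gates.

**Proof.** Let $\nu$ be large, and assume that there are at most $\nu^\kappa$ gates. Put $p=\kappa^{-\kappa}$ and $r=\lceil3\kappa p^{-1}\ln\nu\rceil$. A vertex set is *small* if it has fewer than $\kappa$ elements. A *sunflower* consists of $r$ distinct small sets $Z_1,\dots,Z_r$ whose pairwise intersections all equal one core $Z$.

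A *valuation* $\varphi$ assigns extended reals to the small sets and is nondecreasing under inclusion. It is *closed* if $\varphi(Z)\ge\min_i\varphi(Z_i)$ for every sunflower. A set is *critical* if all its proper subsets have smaller values. In a closed valuation, critical sets of equal size cannot form a sunflower. Any family of more than $j!(r-1)^j$ sets of size $j$ contains one [6]. Hence there are at most $B=\kappa!\,r^\kappa$ critical sets.

To *close* a valuation, repeatedly choose a violating sunflower with the largest $\theta=\min_i\varphi(Z_i)$, and replace $\varphi$ by $\max\{\varphi,\theta\}$ on all small supersets of its core. This creates no violation with a larger $\theta$. So each core is used at most once, and there are at most $\nu^\kappa$ steps.

We attach a closed valuation to every value of the circuit. A constant gets the constant valuation, and $x_{uv}$ gets the indicator of $\{u,v\}\subseteq Z$. If the arguments of a gate $F$ have valuations $\varphi_1$ and $\varphi_2$, the gate gets the closure of $Z\mapsto F(\varphi_1(Z),\varphi_2(Z))$.

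*Graphs without a clique.* Color the vertices independently and uniformly with $\kappa-1$ colors, and let $\Gamma$ join all pairs of different colors. Let $\varphi[\Gamma]$ be the largest value of a small clique of $\Gamma$. A closing step changes $\varphi[\Gamma]$ only if its core is a clique and none of its sets $Z_i$ is. Given distinct colors on the core, the sets $Z_i$ are cliques independently, each with probability at least $p$. So this event has probability at most $(1-p)^r\le\nu^{-3\kappa}$.

With probability at least $1-\nu^{-\kappa}$, the event occurs in no step of any gate. Before closing, a gate satisfies $\varphi[\Gamma]\le F(\varphi_1[\Gamma],\varphi_2[\Gamma])$. By induction, the output valuation $\varphi_{\rm out}$ then satisfies $\varphi_{\rm out}[\Gamma]\le0$. Each small set is a clique of $\Gamma$ with probability at least $p>\nu^{-\kappa}$. It follows that $\varphi_{\rm out}\le0$ on all small sets.

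*Cliques.* For a set $Q$ of $\kappa$ vertices, let $\varphi\langle Q\rangle$ be the largest value of a small subset of $Q$. This maximum is attained at a critical set. Thus a gate satisfies $\varphi\langle Q\rangle\ge F(\varphi_1\langle Q\rangle,\varphi_2\langle Q\rangle)$ unless $Q$ is the union of a critical set of $\varphi_1$ and a critical set of $\varphi_2$. Each gate has at most $B^2$ such exceptional sets $Q$.

If some $Q$ were exceptional at no gate, induction on the graph consisting of the clique $Q$ alone would give $\varphi_{\rm out}\langle Q\rangle\ge1$, a contradiction. So there are at least $\binom\nu\kappa/B^2$ gates. ∎

**Theorem 2. (Optimality of the cubic exponent for monotone circuits).** For every $\varepsilon>0$ there are arbitrarily large undirected $n$-vertex graphs of maximum degree three, with fixed prices and capacity, on which every monotone circuit for the all-pairs problem has at least $n^{3-\varepsilon}$ gates. The same holds for acyclic directed graphs of degree three, and under any bound of two or more on the number of stops.

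**Proof.** Use the network of Corollary 2 with $w=1$, $\lambda(u,u)=1$, and variable weights $\lambda(u,v)\in\{0,1\}$. Suppose that it has an all-pairs circuit with $L$ gates. By Theorem 1(iv), each consumption is a nondecreasing function of at most one variable. The rounding in Theorem 1(ii) and the evaluation of (6) are monotone as well. So (6) has a monotone circuit in $\lambda$ with $L+O(n+\nu^{2k})$ gates.

Replace every value $z$ in this circuit by $1-z$. A gate $F$ becomes $1-F(1-z_1,1-z_2)$, which is again monotone. The inputs become $x_{uv}=1-\lambda(u,v)$, and the output satisfies the hypothesis of Lemma 3 with $\kappa=3k$. For $k\ge2$ we obtain $L\ge\nu^{3k-o(1)}$, while $n\le\nu^{k+2+o(1)}$. Choose $k$ with $3k/(k+2)>3-\varepsilon$. The two variants follow from the corresponding statements in Theorem 1. ∎

**Remark:** In an acyclic graph, all distances are computed by a monotone circuit with $O(mn)$ gates. For acyclic networks of degree three, Theorem 2 therefore separates refueling from shortest paths by a factor $n^{1-\varepsilon}$ within one model.

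## 5 Solving the Approximate Refueling Problem

The network is now undirected, with arbitrary degrees. Let $\bar P\ge1$ bound the finite prices. Until the last paragraph of the proof of Theorem 3, all prices are positive. We assume that $1/\varepsilon$ is an integer of at least 100, and put
$$r=1+\lceil\log_{1+\varepsilon}\bar P\rceil,\qquad h=2r(1+1/\varepsilon)+1,\qquad J=4h/\varepsilon .$$
We cut a nearly optimal policy into pieces with few stops, and search for such pieces from many stations at once. The symmetry of the network limits how often the search can return to the same place.

**Lemma 4. (Dominance and reversal).** (i) If the initial level of a policy is raised, its walk remains feasible with no purchase increased and no level lowered. (ii) If a policy leads from $u$ to $v$, then the reversed walk is feasible from a full tank at $v$, with no purchase increased.

**Proof.** For (i), truncate each purchase when the tank is full. For (ii), read the sequence of levels backwards and replace each level $f$ by $U-f$. Driving still lowers the level by $X(e)$, and each purchase still raises it by the same amount. Then apply (i). ∎

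**Lemma 5. (Decomposition at cheap stations).** Let $\mathrm{OPT}=\mathrm{OPT}(s,t)$ be finite. There are stations $u_1,\dots,u_p$, with $p\ge0$, and policies $\pi_0,\dots,\pi_p$ of costs $c_0,\dots,c_p$ with the following properties. The policy $\pi_0$ starts empty at $s$, and $\pi_i$ starts full at $u_i$ for $i\ge1$. Each $\pi_i$ has fewer than $2h$ stops and ends at $u_{i+1}$, where $u_{p+1}=t$. Finally,
$$\sum_ic_i+\sum_iUP(u_i)\le(1+\varepsilon)^2\,\mathrm{OPT}.$$

**Proof.** Round the finite prices up to powers of $1+\varepsilon$, leaving at most $r$ values. Among the policies that are optimal for the rounded prices, let $\pi$ have the fewest stops. Its true cost is at most $(1+\varepsilon)\mathrm{OPT}$.

Suppose that three stops of $\pi$ have the same rounded price, and that at most $U$ is consumed between the first and the third. Let the second buy $\phi$. Let $f^+$ be the highest level between leaving the first and reaching the second. Let $f^-$ be the lowest level between leaving the second and reaching the third. Then $f^-\ge f^++\phi-U$. We can thus move $\min\{\phi,U-f^+\}$ units of this purchase to the first stop, and the remainder, which is at most $f^-$, to the third. This preserves feasibility and the rounded cost and removes a stop, a contradiction.

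Consequently, more than $U$ is consumed across any $2r+1$ consecutive stops, and more than $(1+1/\varepsilon)U$ across any $h$ consecutive stops. Since the tank holds at most $U$, any $h$ consecutive stops buy at least $U/\varepsilon$ units.

Divide the stops into consecutive groups of $h$, leaving fewer than $h$ at the end. Let $u_i$ be a stop of least true price in group $i$. Then $UP(u_i)$ is at most $\varepsilon$ times the amount paid in that group. Cut $\pi$ at these stops, omit the purchases made there, and raise the initial level of every piece after the first to $U$ by Lemma 4(i). Each piece has at most $2h-2$ stops, and the bound on the costs follows. ∎

**Definition 8. (Budget graphs).** A *scale* is a power of two $\sigma$ with $1\le\sigma\le20nU\bar P$. Its *unit* is $\eta=\sigma/J$. A station $v$ is *cheap* at this scale if $UP(v)\le\sigma$.

The budget graph of the scale has nodes $(v,j)$ for $0\le j\le J$, and its arcs act on a fuel level $f$. For each edge $e=uv$, in both directions, the arc $(u,j)\to(v,j)$ requires $f\ge X(e)$ and subtracts $X(e)$. For each station $v$ and all $j<j'$, the arc $(v,j)\to(v,j')$ replaces $f$ by
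$$\min\{U,\ f+\lfloor(j'-j)\eta/P(v)\rfloor\}.$$
For a node $z$, let $\mathrm{need}(z)$ be the least level at $z$ from which some node of a cheap station can be reached, or $\infty$ if there is none.

**Remark:** Define the *charge* of a policy as the sum of $\lceil\text{payment}/\eta\rceil$ over its stops. The charge is at least $\text{cost}/\eta$ and exceeds it by at most the number of stops. A feasible path from $(u,j)$ to $(v,j')$ gives a policy of charge at most $j'-j$. Conversely, a policy from $u$ to $v$ of charge $\chi\le J-j$ gives a feasible path from $(u,j)$ to $(v,j+\chi)$ with the same initial level.

Given initial levels at some nodes, we can *propagate* them to label each node with the highest level that can reach it. We scan nodes by increasing $j$, and for equal $j$ by decreasing label, as in Dijkstra's algorithm. When new initial levels are added, only the nodes whose labels rise are scanned, once each. The values $\mathrm{need}(z)$ are computed in the same manner backwards.

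**Algorithm 1.** Approximate refueling policies from one source.

**Input:** an undirected network with positive prices, a source $s$, and $\varepsilon$.

**Output:** a cost $d(t)$ for each vertex $t$.

**Steps:**

1. Set $d(s)=0$ and all other $d(v)=\infty$. Build the budget graphs and compute $\mathrm{need}$.
2. *Sweep.* For each scale, start with no labels, put level 0 at $(u,\lceil d(u)/\eta\rceil)$ for every $u$ with $d(u)\le\sigma$, and propagate. For each labelled node $(v,j)$, set $d(v)\leftarrow\min\{d(v),j\eta\}$.
3. Erase all labels. At each scale, the *release time* of a cheap station $u$ is the least multiple of $\eta$ greater than the current value of $d(u)+UP(u)$. While some station is unreleased at some scale and has a finite release time there, do the following.
   - Take the smallest such time $\tau$ and a scale at which it occurs.
   - Release all stations $u$ with this time at this scale, by putting level $U$ at $(u,0)$.
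   - Propagate, keeping the labels from earlier releases and ignoring any level below $\mathrm{need}(z)$ at a node $z$.
   - When a node $(v,j)$ of a cheap station gets its first label, set $d(v)\leftarrow\min\{d(v),\tau+j\eta\}$.
4. Repeat the sweep of Step 2.

**Lemma 6. (Progress and complexity of the search).** At the end of Step 3 the following holds at every scale. If $u$ and $v$ are cheap and some policy of charge $\chi\le J$ leads from a full tank at $u$ to $v$, then
$$d(v)\le d(u)+UP(u)+(\chi+1)\eta .\tag{7}$$
Moreover, Step 3 scans each node at most $4J+3$ times.

**Proof.** A release at time $\tau$ assigns only costs of at least $\tau$, and these create only release times greater than $\tau$. So the times processed never decrease, and they strictly increase within each scale. The cost of a released station does not change again during Step 3.

On a feasible path to a node of a cheap station, the level at each node $z$ is at least $\mathrm{need}(z)$. Ignoring lower levels therefore loses no such path. If $d(u)$ is finite, then $u$ is released by time $d(u)+UP(u)+\eta$, and $(v,\chi)$ is labelled then or earlier. This proves (7).

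Suppose that a node $z$ gets its first label at time $\tau$. This label is at least $\mathrm{need}(z)$, so there is a feasible continuation from $z$ to a node of a cheap station $v$. Hence $d(v)\le\tau+\sigma$.

Suppose that the label of $z$ rises at a later time $\tau'$. Then a station $u'$ released at time $\tau'$ reaches $z$ with more fuel, and it can use the same continuation. This gives a policy of charge at most $J$ from $u'$ to $v$. By Lemma 4(ii), there is also such a policy from a full tank at $v$ to $u'$. Both stations are cheap, so (7) gives $d(u')\le d(v)+2\sigma+\eta$. Therefore
$$\tau'\le d(u')+\sigma+\eta\le\tau+4\sigma+2\eta .$$
The interval $[\tau,\tau+4\sigma+2\eta]$ contains $4J+3$ multiples of $\eta$, and $z$ is scanned at most once for each. ∎

**Theorem 3. (A near-linear-time approximation scheme).** Let an undirected network as in Definition 1, a source $s$, and $0<\varepsilon<1$ be given. In deterministic time
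$$(m+n)\cdot\big(\varepsilon^{-1}\log(nU\bar P)\big)^{O(1)}$$
one can compute values $d(t)$ with $\mathrm{OPT}(s,t)\le d(t)\le(1+\varepsilon)\mathrm{OPT}(s,t)$ for all $t$. The algorithm also gives pointers from which, for each reachable $t$, a policy of cost at most $d(t)$ can be traced. These policies respect the capacity $U$.

**Proof.** First assume positive prices and run Algorithm 1.

*Running time.* There are $O(\log(nU\bar P))$ scales. Each budget graph has $O(mJ+nJ^2)$ arcs, where $J=O(\varepsilon^{-3}\log(2\bar P))$. By Lemma 6, each arc is examined $O(J)$ times. Priority queues for labels and release times add only logarithmic factors.

*Feasibility.* Each finite value assigned to $d(v)$ comes from a policy from $s$ to some $u$, followed by a path in a budget graph. In Step 3 the tank is filled at $u$ in between, at cost at most $UP(u)$. By Lemma 4(i) and induction, the concatenation gives a policy of cost at most $d(v)$. It can be traced if each assignment of a label or a cost stores a pointer to the assignment that caused it.

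*Accuracy.* Fix a reachable $t$ and write $\mathrm{OPT}=\mathrm{OPT}(s,t)$. If $\mathrm{OPT}=0$, the first sweep sets $d(t)=0$. Otherwise $1\le\mathrm{OPT}\le2nU\bar P$ by (F2), so all scales chosen below exist. Note that $(2h+1)\eta\le\varepsilon\sigma$ at every scale.

Suppose that a policy with at most $2h$ stops and cost $c$ leads from an empty tank at $u$ to $v$. Suppose also that $x=d(u)+c\le2\,\mathrm{OPT}$ before a sweep. The least scale $\sigma\ge2x$ satisfies $\sigma\le4x+1$. At this scale the policy reaches a node $(v,j)$ with $j\le x/\eta+2h+1\le J$. So after the sweep,
$$d(v)\le x+\varepsilon\sigma\le(1+4\varepsilon)x+\varepsilon .\tag{8}$$

Take the decomposition of Lemma 5. By (8), Step 2 gives $d(u_1)\le(1+4\varepsilon)c_0+\varepsilon$. If $p=0$, this already gives $d(t)\le(1+13\varepsilon)\mathrm{OPT}$, so assume $p\ge1$.

For $1\le i<p$, take the least scale $\sigma\ge\max\{2c_i,\,UP(u_i),\,UP(u_{i+1})\}$. Both stations are cheap at this scale, and $\pi_i$ has charge at most $c_i/\eta+2h\le J$. By (7), at the end of Step 3,
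$$d(u_{i+1})\le d(u_i)+UP(u_i)+c_i+\varepsilon\big(4c_i+2UP(u_i)+2UP(u_{i+1})\big).$$
Summing these inequalities and using Lemma 5 gives
$$x:=d(u_p)+UP(u_p)+c_p\le(1+4\varepsilon)(1+\varepsilon)^2\,\mathrm{OPT}+\varepsilon\le2\,\mathrm{OPT}.$$
Filling an empty tank at $u_p$ and then following $\pi_p$ takes at most $2h$ stops. By (8), Step 4 gives
$$d(t)\le(1+4\varepsilon)x+\varepsilon\le(1+13\varepsilon)\mathrm{OPT}.$$
Dividing $\varepsilon$ by a constant proves the theorem for positive prices.

*Zero prices.* Multiply all positive prices by $2nU/\varepsilon$ and replace the zero prices by 1. By (F2), some optimal policy buys at most $2nU$ units, so the new optimum is at most $(2nU/\varepsilon)(\mathrm{OPT}+\varepsilon)$. Solve the new instance within a factor $1+\varepsilon$, divide the result by $2nU/\varepsilon$, and round down. The original cost of the policy found is an integer, so it is at most this value. The value is at most $\lfloor(1+\varepsilon)(\mathrm{OPT}+\varepsilon)\rfloor$, which is zero if $\mathrm{OPT}=0$ and at most $(1+\varepsilon)^2\mathrm{OPT}$ otherwise. Rescaling $\varepsilon$ once more completes the proof. ∎

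**Corollary 3. (Complexity of the approximate all-pairs problem).** For fixed $\varepsilon>0$, the all-pairs problem on connected undirected networks with polynomially bounded integer data can be solved within a factor $1+\varepsilon$ in $\tilde O(mn)$ time.

**Proof.** Apply Theorem 3 from every source. ∎
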